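# Stationary random sets with prescribed chord length distributions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask which distributions can occur as chord length distributions of the void of a stationary random closed set in $\mathbb R^d$, $d\ge2$. We prove that the distributions in all directions can be prescribed at once, provided that they vary continuously with the direction and that, locally uniformly in the direction, they dominate a multiple of Lebesgue measure on some interval. The random set is mixing and has zero volume. It is isotropic if the same distribution is prescribed in every direction. We also prove that the chords of a stationary isotropic set cannot have their lengths in a fixed finite set. Hence a distribution made up of finitely many atoms and an almost everywhere continuous density occurs under isotropy if and only if it is not purely atomic. We translate these results to the linear contact distribution, and show that every continuous family can be approximated, uniformly in the direction, using unions of balls of a fixed radius.

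*Mathematics Subject Classification:* 60D05, 62M30, 28A75.

*Keywords and Phrases:* chord length distribution, linear contact distribution, realisability, isotropy, Venetian blinds.

## 1 Introduction

Let $\Xi\subset\mathbb R^d$ be a stationary random closed set. It cuts a straight line into pieces, and the pieces outside $\Xi$ are the chords of its void. The chord length distribution (CLD) in the direction $e$ is the distribution $L_e$ of the length of the chord through a fixed point of the void. It carries the same information as the linear contact distribution (LCD). Both are standard summaries of porous materials and tissues (Matheron, 1975; Torquato, 2002).

Hansen and van Zwet (2000) estimate the CLD nonparametrically. They take as their model the class of all distributions on the half line, and they suggest comparing estimates in different directions to judge isotropy. This raises two questions. Which distributions can an isotropic set really produce? And how does the CLD in one direction restrict the CLD in another?

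For a single direction there is nothing to prove, since parallel hyperplanes with a random spacing give any distribution. The difficulty is that an obstacle which ends chords in one direction also ends chords in the others. One therefore expects restrictions, and for regular sets some are classical. For instance, if the boundary is piecewise smooth with finite specific area, then the mean number of chords per unit length, as a function of the direction, is the support function of a convex body (Schneider and Weil, 2008).

Questions of this kind are known as realisability problems. They have been studied mostly for the covariance, see Torquato (2006) and Galerne and Lachièze-Rey (2015). Lachièze-Rey and Molchanov (2015) give general criteria in terms of the positivity and regularity of a linear functional, and their applications include contact distributions. It is well known that an LCD must be concave (Matheron, 1975; Hansen et al., 1996). We do not know of earlier work which shows how close concavity comes to being sufficient under isotropy.

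Our main result, Theorem 1, is that there are almost no restrictions. Let $L_e$ depend continuously on $e$ and suppose that, locally uniformly in $e$, it has a uniform component, however small. Then there is a mixing random closed set whose CLD is exactly $L_e$ in every direction. It is isotropic if $L_e$ does not depend on $e$. No moment condition is needed, and atoms are allowed. In particular, the CLDs of isotropic mixing sets are dense in total variation among all distributions on $(0,\infty)$. Some condition is necessary, however. By Theorem 2, a distribution with finite support is never the CLD of a stationary isotropic set. So 99% of the void can lie on chords of length exactly one, in every direction, but 100% cannot.

The sets of Theorem 1 have zero volume, and we claim no smoothness for them. For unions of balls we obtain approximate realisability, uniformly in the direction. The same holds when chords are measured inside a closed set, which is the convention of Hansen and van Zwet.

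The construction starts from 'Venetian blinds', which stop the lines in a narrow range of directions and are nearly invisible from the others. These are a classical tool of geometric measure theory. Talagrand (1980) constructed compact sets whose projections have prescribed measures, and Falconer (1986) constructed sets with prescribed projections, the so-called digital sundials. See also Davies (1952), Mattila (1986) and the recent account of Chang et al. (2023). Our Lemma 1 is a version of their construction. A projection only records whether a line hits a set. We have to control all the points of intersection and their exact distances, and to do so in a stationary way. The new device is to slide a whole list of points rigidly along its line, hiding one point after another in ever finer blinds.

In section 2 we give definitions and state the two theorems. In section 3 we construct the blinds, and in section 4 we use them to slide points. Section 5 provides a way of cutting all lines into long intervals. Theorem 1 is proved in section 6 and Theorem 2 in section 7. In section 8 we turn to the linear contact distribution and to approximation by regular sets.

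## 2 The chord length distribution

Throughout, $d\ge2$. A direction is a unit vector, and we identify $e$ with $-e$ when speaking of the direction of a line. We write $|A|$ for Lebesgue measure in the appropriate dimension, $A^{+r}$ for the closed $r$-neighbourhood of $A$, $B(x,r)$ for a closed ball, and $\pi_e$ for the orthogonal projection on $e^\perp$. Mixing refers to the translations of $\mathbb R^d$.

Let $\Xi$ be a stationary random closed set with $P(0\notin\Xi)>0$. When $0\notin\Xi$, let $\xi_e$ be the component of $\mathbb Re\setminus\Xi$ which contains the origin. The (length weighted) chord length distribution is
$$L_e(A)=P(|\xi_e|\in A\mid 0\notin\Xi). \tag{2.1}$$
Suppose that $\Xi\cap\mathbb Re$ is almost surely nonempty and locally finite. Let $\nu_e(A)$ be the mean number, per unit length, of its gaps with length in $A$. Then
$$L_e(\mathrm dx)=x\,\nu_e(\mathrm dx). \tag{2.2}$$
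When $\nu_e$ is finite, normalising it gives the unweighted CLD.

We call a family $(L_e)$ of probability distributions on $(0,\infty)$ *continuous* if $L_{-e}=L_e$ and $e\mapsto L_e$ is weakly continuous. By compactness of the sphere such a family is tight, both at zero and at infinity. We say that the family has *uniform components* if every direction has a neighbourhood on which
$$L_e(\mathrm dx)\ge c\,\mathbf 1_J(x)\,\mathrm dx \tag{2.3}$$
for some $c>0$ and some nondegenerate interval $J$. Both $c$ and $J$ may depend on the neighbourhood. Any family with densities which are even in $e$ and jointly continuous in $(e,x)$ has both properties.

**Theorem 1.** *Let $(L_e)$ be a continuous family with uniform components. There is a stationary mixing random closed set $\Xi\subset\mathbb R^d$ which has chord length distribution $L_e$ in every direction $e$. It meets each fixed line in an almost surely locally finite set. If $L_e$ does not depend on $e$, then $\Xi$ can be taken isotropic.*

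**Theorem 2.** *Let $\mathcal S\subset(0,\infty)$ be finite. No stationary random closed set in $\mathbb R^d$ has $L_e(\mathcal S)=1$ for almost every $e$.*

**Corollary 1.** *Let $L$ be a distribution on $(0,\infty)$ which consists of finitely many atoms (possibly none) and an almost everywhere continuous density (possibly zero). Then $L$ is the CLD of a stationary isotropic random closed set if and only if $L$ is not purely atomic. In that case the set can be taken mixing.*

**Proof** If $L$ is not purely atomic, its density is positive at some point of continuity. Then (2.3) holds and Theorem 1 applies. Otherwise Theorem 2 applies. □

Taking $L_e$ uniform on $[x(e),2x(e)]$ in Theorem 1 shows that the mean number of chords per unit length can be any positive, even, continuous function of the direction. Thus the restriction mentioned in the introduction disappears for general closed sets.

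## 3 Venetian blinds

Write points of $\mathbb R^d$ as $(y,t)$ with $y\in\mathbb R^{d-1}$, and call the last axis vertical. Given $\gamma>0$, a direction $e=(e',e_d)$ is *steep* if $|e'|_\infty\le\gamma|e_d|$ and *flat* if $|e'|_\infty\ge2\gamma|e_d|$.

**Lemma 1.** *Let $\gamma,\kappa,r>0$. There are $\rho\in(0,1)$ and a finite union $A\subset[-1,2]^d$ of closed horizontal $(d-1)$-dimensional cubes such that*

1. *every point of a steep line $\ell$ is within distance $r$ of $\ell\cap(A+\mathbb Z^d)$;*
2. *$|\pi_e(A^{+\rho})|\le\kappa$ for every flat direction $e$.*

**Proof** A *slat* with slope $u\in\mathbb R^{d-1}$ and half width $w$ is a translate of $\{(y,u\cdot y):|y|_\infty\le w\}$. Its base has area $(2w)^{d-1}$, and its projection in the direction $e$ has area
$$(2w)^{d-1}|e_d-u\cdot e'|. \tag{3.1}$$
We only use slopes with $|u|_1\le1/(2\gamma)$.

To *turn* a slat from slope $u$ to slope $u'$, we replace it by the slat with the same centre, slope $u'$ and half width $w(1+2\gamma|u'-u|_1)$. A steep line which meets the old slat also meets the new one. Indeed, put the centre at the origin, and let the line pass through $(y,u\cdot y)$ parallel to $(a,1)$, where $|a|_\infty\le\gamma$. It meets the hyperplane of the new slat above $y+sa$, where
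$$s=\frac{(u'-u)\cdot y}{1-u'\cdot a},\qquad |s|\le2w|u'-u|_1 .$$

Before turning a finite union of slats we may cut them into smaller slats. If these are small enough, the new union lies in any given neighbourhood of the old one, and the points of intersection with steep lines move arbitrarily little.

Start from $A_0=[0,1]^{d-1}\times\{0,1/N,\dots,(N-1)/N\}$, with $N$ so large that statement 1 holds for $A_0$ with $r/2$ in place of $r$. Fix $\eta>0$. Choose slopes $u_0=0,u_1,\dots,u_n=0$ which, in steps of size at most $\eta$, run along each coordinate axis in turn from $0$ to $1/(2\gamma)$, then to $-1/(2\gamma)$, and back to $0$. The total length of this path is $2(d-1)/\gamma$. Obtain $A_{j+1}$ from $A_j$ by cutting and turning to slope $u_{j+1}$. Whatever the cuts, the total base area of the slats of $A_j$ is at most
$$C=N\exp\bigl(4(d-1)^2\bigr),$$
which does not depend on $\eta$.

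Let $e$ be flat and choose $i<d$ with $|e_i|=|e'|_\infty$. Since $|e_d/e_i|\le1/(2\gamma)$, there is a $j$ with $|e_d-u_j\cdot e'|\le\eta$. By (3.1), the projections of the slats of $A_j$ have total area at most $C\eta$.

Once $A_j$ is constructed, choose $\rho_j\in(0,1)$ so small that replacing its slats by their $2\rho_j$-neighbourhoods increases their total projected area by at most $\eta$, in every direction. Make the later cuts so fine that all later sets lie in $A_j^{+\rho_j}$, and that points of intersection with steep lines move by at most $r/2$ in total. Then $A=A_n$ and $\rho=\min_j\rho_j$ satisfy statement 1, and $|\pi_e(A^{+\rho})|\le(C+1)\eta$ for all flat $e$. Take $\eta=\kappa/(C+1)$. □

## 4 Sliding points along a line

Fix $h>0$. A *list* on a line $\ell$ is a finite or infinite sequence $G=(x_0,x_1,\dots)$ of points of $\ell$. We construct a random rule, called a *slider*, which translates each list along its line by at most $h/2$.

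For $m\ge1$ choose $\gamma_m$ so small that all directions which are not flat lie within an angle $1/m$ of the vertical. Choose rotations $O_{m,1},\dots,O_{m,M_m}$ such that the images of the set of steep directions cover all directions. Apply Lemma 1 with $\gamma=\gamma_m$, $\kappa=2^{-m}/M_m$ and $r=r_m$ to obtain $A_m$ and $\rho_m$. We choose the $r_m$ recursively, so small that
$$\sum_{m\ge1}r_m\le h/4,\qquad\sum_{m'>m}r_{m'}\le\rho_m\quad\text{for all }m. \tag{4.1}$$

Let $O_m$ be uniform random rotations, let $Y_{m,i}$ be uniform on $[0,1]^d$, and let $W$ be uniform on $B(0,h/4)$, all independent. Define the *screens*
$$S_{m,i}=O_mO_{m,i}(A_m+\mathbb Z^d+Y_{m,i}).$$
A direction is steep or flat *for* $S_{m,i}$ if its inverse image under $O_mO_{m,i}$ is so. Given a point $x$ and a direction $e$, take the first $i$ for which $e$ is steep for $S_{m,i}$. Let $\sigma_m(x,e)$ be the vector from $x$ to the nearest point of $S_{m,i}\cap(x+\mathbb Re)$. It is undefined in case of a tie. By Lemma 1 its length is at most $r_m$. The slider is $(W,\sigma_1,\sigma_2,\dots)$. Its distribution is invariant under rigid motions, which act on $W$ through their rotation part.

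Fix a sequence $j(1),j(2),\dots$ in which every nonnegative integer occurs infinitely often. The slider acts on a list $G$, on a line with direction $e$, as follows. First translate $G$ by $(W\cdot e)e$. Then, for $m=1,2,\dots$, translate the whole list by $\sigma_m(x,e)$, where $x$ is the current position of point number $j(m)$, or of the last point if the list is too short. Denote the limit by $G^*=(x_0^*,x_1^*,\dots)$. It is undefined if a tie occurs, and it does not depend on the sign of $e$. By (4.1), whenever $j(m)=j$ and the list has a point number $j$,
$$x_j^*\in S_{m,i}^{+\rho_m}\quad\text{for some }i\text{ such that }e\text{ is steep for }S_{m,i}. \tag{4.2}$$

In the next lemma, $G_n$ denotes a list on a line $\ell_n$ for which $G_n^*$ is defined. The exceptional null sets do not depend on the sequence $(\ell_n,G_n)$.

**Lemma 2.** *Fix a line $\ell$ with direction $e$ and a list $G$ on $\ell$.*

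1. *Almost surely $G^*$ is defined, and $G^*=G+\Delta e$. The distribution $\mu$ of $\Delta$ does not depend on $\ell$ or $G$. It is symmetric, is supported by $[-h/2,h/2]$ and has a bounded density.*
2. *Almost surely, if $\ell_n\to\ell$ and $G_n\to G$ pointwise, the lists having equal length, then $G_n^*\to G^*$ pointwise.*
3. *Almost surely, if for some $j$ point number $j$ of $G_n^*$ converges to a point of $\ell$, then $\ell_n\to\ell$.*

**Proof** Fix $(x,e)$. Because of the random rotation, $e$ is almost surely not on the boundary of any of the sets of steep directions. Because of the random translations, the line $x+\mathbb Re$ almost surely avoids the relative boundaries of the cubes of the chosen screen, and there is no tie. Hence $\sigma_m$ is almost surely defined and continuous at $(x,e)$. By motion invariance, the distribution of $\sigma_m(x,e)\cdot e$ is symmetric and does not depend on $(x,e)$.

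The point at which $\sigma_m$ is evaluated is independent of $\sigma_m$. So the successive displacements of $G$ are almost surely defined, and they are independent and symmetric. The first one, $W\cdot e$, has a bounded density. This proves statement 1. By induction, the displacement after $m$ stages is almost surely continuous at $(\ell,G)$. The convergence in $m$ is uniform by (4.1), which proves statement 2.

For statement 3, fix a bounded segment $I\subset\ell$ and condition on $O_m$. Suppose that $e$ is flat for $S_{m,i}$, and put $K=O_mO_{m,i}A_m^{+\rho_m}$. The set $S_{m,i}^{+\rho_m}$ is a union of translates of $K$, and the expected number of these which meet $I$ is
$$|I-K|\le|\pi_eK|\,(|I|+\operatorname{diam}K)\le2^{-m}M_m^{-1}(|I|+5\sqrt d).$$
Sum over $i$ and $m$ and apply the Borel–Cantelli lemma. Almost surely, for every bounded $I\subset\ell$ and all large $m$, the segment $I$ misses $S_{m,i}^{+\rho_m}$ whenever $e$ is flat for $S_{m,i}$.

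Assume this, and let point number $j$ of $G_n^*$ converge to $x\in\ell$. Let $\tilde e$ be a limit point of the directions of the $\ell_n$, and take $m$ with $j(m)=j$. Apply (4.2) along a subsequence on which $i$ is constant and the directions converge to $\tilde e$. We find that $x\in S_{m,i}^{+\rho_m}$ and that $\tilde e$ is steep for $S_{m,i}$. If $m$ is large, it follows that $e$ is not flat for $S_{m,i}$, so that the angle between $e$ and $\tilde e$ is at most $2/m$. As $m$ can be arbitrarily large, $\tilde e=e$. Hence $\ell_n\to\ell$. □

Statement 3 is the purpose of the construction. After sliding, points placed on other lines can accumulate on $\ell$ only if those lines converge to $\ell$.

## 5 A sparse process of markers

Let $X\subset\mathbb R^d$ be a point process. The *markers* on a line $\ell$ are the orthogonal projections on $\ell$ of the points of $X$ at distance less than $1$ from $\ell$. A *marker interval* is the interval between two consecutive markers. We need marker intervals which are long enough to hold the longest chords, but which are locally bounded over all lines.

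**Lemma 3.** *Let $\theta$ be a nonincreasing function with $\theta(t)\to0$ as $t\to\infty$. For every sufficiently large $\Lambda$ there is a point process $X$ with the following properties. It is obtained by thinning a homogeneous Poisson process, using further independent homogeneous Poisson processes and a rule which commutes with rigid motions.*

1. *On every line, distinct points of $X$ give markers more than $\Lambda$ apart.*
2. *Almost surely, for every bounded set $K$ there is an $R$ such that every half line starting in $K$ contains a marker of its line within distance $R$ of its starting point.*
3. *The length of the marker interval covering a fixed point of a fixed line has a continuous distribution function $\Phi$. Moreover, $\Phi(t)<1$ and $\theta(t)\le1-\Phi(t)$ for all $t\ge\Lambda$.*

**Proof** Let $\mathcal M(s)$ be the hard core process of Matérn (1960) which consists of those points of a Poisson process of intensity $s^{-d}$ that have no other point within distance $s$. Its intensity is a constant multiple of $s^{-d}$. Take independent processes
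$$X_0\sim\mathcal M(\Lambda+2),\qquad X_j\sim\mathcal M(2^{j+5}R_j),\quad j\ge1,$$
with radii $R_j\ge3$ to be chosen. The balls $B(y,R_j)$, $y\in X_j$, are the *holes* of level $j$. Let $X$ consist of the points of $X_0$ outside all holes. Statement 1 is clear.

To prove statement 2, double the radii of the holes. The probability that $X_j$ meets $B(0,2^{j/2}R_j)$ is $O(2^{-jd/2})$. Hence almost surely there is a $j_0$ such that this happens for no $j>j_0$. Increase $j_0$ so that $j_0\ge2$ and $\sum_{j>j_0}8/(2^{j/2}-2)\le1/8$.

Consider a segment of length $T$ which starts in $B(0,T)$. The doubled holes of level $j$ are at least $2^{j+4}R_j$ apart, so they cover at most $4R_j+2^{-j-2}T$ of its length. If $j>j_0$ and they meet the segment at all, then $2^{j/2}R_j\le2T+2R_j$. The total length covered is therefore at most
$$\frac T4+\frac T8+4\sum_{j\le j_0}R_j .$$
For large $T$ this is at most $T/2$, for all such segments.

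The uncovered part then contains at least $c_1T$ points which are more than $2\Lambda+5$ apart, for some $c_1>0$. The events that $X_0$ has a point within $1/2$ of each of these are independent and have the same positive probability. Such a point of $X_0$ belongs to $X$. So, given the holes, the probability that no point of $X$ lies within $1/2$ of the segment is at most $\exp(-c_2T)$, for some $c_2>0$.

Choose $O(T^{2d})$ of these segments so that the endpoints of any other are within $1/4$ of the endpoints of a chosen one. By the Borel–Cantelli lemma, for all large integers $T$, every segment of length $T$ starting in $B(0,T)$ passes within $3/4$ of a point of $X$. Applying this to the part of a half line between distances $1$ and $T+1$ from its starting point gives statement 2.

Finally, $\Phi$ is continuous, because for fixed $t$ almost surely no two Poisson points have projections on the line at distance exactly $t$. The probability $q_j>0$ that the origin is within $R_j/2$ of $X_j$ does not depend on $R_j$. On this event, the marker interval covering the origin is longer than $R_j-2$. Choose $R_j\uparrow\infty$ with $\theta(R_j-2)\le q_{j+1}$, and let $\Lambda$ satisfy $\theta(\Lambda)\le q_1$. For $t\ge\Lambda$, let $j$ be the least index with $t\le R_j-2$. Then $1-\Phi(t)\ge q_j\ge\theta(t)$. □

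## 6 A random set with given chord lengths

We now prove Theorem 1. We fill most of each marker interval with a run of equal gaps. The run is slid as a single list, so that these gaps keep their exact length. The rest of the interval is filled with gaps which absorb the sliding. Their contribution is taken out of the uniform component of $L_e$.

We first fix the constants. By (2.3) and compactness there are finitely many intervals $J_i$, a continuous even partition of unity $(\chi_i)$ on the sphere, and $c>0$ such that
$$L_e(\mathrm dx)\ge c\sum_i\chi_i(e)\mathbf 1_{J_i}(x)\,\mathrm dx. \tag{6.1}$$
If $L_e$ does not depend on $e$ we use a single interval. Choose $h>0$ and integers $p_i\ge2$ with $[(p_i-1)h,(p_i+2)h]\subset J_i$. Let $\mu$ be as in Lemma 2 for this $h$, and let $b$ be a bound for its density. Choose $\varepsilon\in(0,1/2]$ with $2\varepsilon b\le c$.

Apply Lemma 3 with
$$\theta(t)=2\sup_eL_e\bigl((\varepsilon t/2,\infty)\bigr),$$
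taking $\Lambda$ so large that also
$$\theta(\Lambda)\le1/2,\qquad\varepsilon\Lambda/2\ge(p_i+1)(2p_i+3)h\quad\text{for all }i. \tag{6.2}$$
Let $\lambda\le1/\Lambda$ be the intensity of the markers on a line. With $p=p_i$, define the measures
$$\beta_i=2\lambda\,\mathrm{Unif}[ph,(p+1)h]+\Bigl(\frac{\varepsilon}{(2p+1)h}-\lambda\Bigr)(\delta_{ph}+\delta_{(p+1)h}), \tag{6.3}$$
$$F_i(\mathrm dx)=x\,(\beta_i*\mu*\mu)(\mathrm dx).$$

By (6.2), $\beta_i$ is a positive measure. It has mass $2\varepsilon/((2p+1)h)$ and is symmetric about $(p+\frac12)h$. So $F_i$ has mass $\varepsilon$, is supported by $[(p-1)h,(p+2)h]$, and has a density bounded by $2\varepsilon b(p+2)/(2p+1)\le c$. By (6.1), the equation
$$L_e=(1-\varepsilon)\tilde L_e+\sum_i\chi_i(e)F_i \tag{6.4}$$
defines a continuous family of probability distributions $\tilde L_e\le2L_e$. Let $Q_e$ be the left continuous quantile function of $\tilde L_e$.

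Give each point $z\in X$ independent marks: uniform variables $U_0,\dots,U_5$ on $(0,1)$, and a sequence of sliders numbered $0,1,2,\dots$, which act in coordinates centred at $z$. A marker interval comes from two points of $X$. The one with the smaller $U_0$ is its *owner*.

Consider a marker interval of length $D$ on a line with direction $e$. We divide it into gaps, using the marks of its owner.

- Put $V=\Phi(D)$ if $\Phi(D)>1/2$, and $V=U_1/2$ otherwise. Put $a=Q_e(V)$.
- Put $k=\lfloor(1-\varepsilon)D/a+U_2\rfloor$ and $T=D-ka$.
- Let $i$ be the least index with $U_3\le\chi_1(e)+\dots+\chi_i(e)$, and put $p=p_i$.
- Put $M=\lfloor T/h-U_4\rfloor-2p$, and let $U_4'$ be the fractional part of $T/h-U_4$.
- Put $n=\lfloor M/(p+\frac12)+U_5\rfloor$, $n_1=M-pn$ and $n_0=n-n_1$.

Starting at the owner's end, lay down gaps of lengths
$$(p+U_4)h,\quad\underbrace{a,\dots,a}_{k},\quad(p+U_4')h,\quad\underbrace{ph,\dots,ph}_{n_0},\quad\underbrace{(p+1)h,\dots,(p+1)h}_{n_1}. \tag{6.5}$$

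Let us check that this makes sense. By Lemma 3 and (6.2),
$$\tilde L_e\bigl((\varepsilon D/2,\infty)\bigr)\le\theta(D)\le\min(1-\Phi(D),1/2)\le1-V.$$
Hence $0<a\le\varepsilon D/2$, $k\ge1$ and $T\ge\varepsilon D-a\ge\varepsilon\Lambda/2$. Now (6.2) gives $M\ge(p+1)(2p+1)$. Both $n_0$ and $n_1$ are within $p+1$ of $M/(2p+1)$, so they are nonnegative. Finally, $pn_0+(p+1)n_1=M$, so the lengths in (6.5) add up to $ka+T=D$.

We call the endpoints of all these gaps the *skeleton* of the line. The $k$ gaps of length $a$ are *rigid* and the others are *flexible*. The $k+1$ endpoints of the rigid gaps of an interval form one list, ordered from the owner's end. Every other skeleton point is a list by itself.

Apply to each marker slider number $0$ of its own point of $X$. Apply to the successive lists inside a marker interval the sliders $1,2,\dots$ of its owner. Call the resulting set $Z(\ell)$. It is almost surely defined for each fixed line $\ell$. Flexible gaps have length at least $2h$ and change by at most $h$. So the order of the points is preserved, and $Z(\ell)$ is locally finite.

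**Lemma 4.** *For a fixed line $\ell$ with direction $e$, the set $Z(\ell)$ is stationary along $\ell$ and has chord length distribution $L_e$.*

**Proof** Stationarity is clear from the construction. The mean number of gaps of a given kind per unit length is $\lambda$ times their mean number in a typical marker interval. Write $E^0$ for expectation for the typical interval, so that $\lambda E^0D=1$. Given $X$ and the labels $U_0$, the other marks of the owner have their original distribution. We shall use repeatedly that $E\lfloor y+U\rfloor=y$ for uniform $U$.

We have $E(ka\mid D,a)=(1-\varepsilon)D$. So the contribution of the rigid gaps to (2.2) is
$$\lambda E^0[ka\,\mathbf 1_A(a)]=(1-\varepsilon)\,\lambda E^0[D\,\mathbf 1_A(a)].$$
Weighting by $\lambda D$ turns the typical interval into the interval covering a fixed point. For that interval $\Phi(D)$ is uniform, and hence so is $V$. The contribution is therefore $(1-\varepsilon)\tilde L_e(A)$.

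Next condition on $D$ and $i$. Both $U_4$ and $U_4'$ are uniform, and
$$ET=\varepsilon D,\qquad EM=\frac{\varepsilon D}h-(2p+1),\qquad En_0=En_1=\frac{EM}{2p+1}.$$
The index $i$ is independent of $D$ and has probabilities $\chi_i(e)$. Comparing with (6.3), we see that the flexible gaps of the skeleton have intensity measure $\sum_i\chi_i(e)\beta_i$.

The two ends of a flexible gap are moved by different sliders, which are independent of the skeleton. By Lemma 2, sliding convolves this intensity measure with $\mu*\mu$. So the flexible gaps contribute $\sum_i\chi_i(e)F_i$ to (2.2), and the result follows from (6.4). □

Fix a countable dense set $\mathcal D$ of lines and define the random closed set
$$\Xi=\overline{\bigcup_{\ell'\in\mathcal D}Z(\ell')}. \tag{6.6}$$
It remains to see that the points placed on one line do not disturb the others.

**Lemma 5.** *For every fixed line $\ell$, almost surely $\Xi\cap\ell=Z(\ell)$.*

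**Proof** We first show that, almost surely, $Z(\ell_s)$ converges to $Z(\ell)$ point by point, on bounded stretches, for every sequence $\ell_s\to\ell$ in $\mathcal D$.

Almost surely no point of $X$ is at distance exactly $1$ from $\ell$. So on bounded stretches the marker intervals of $\ell_s$ converge to those of $\ell$, and eventually have the same owners.

Every marker interval of $\ell$ covers a point of a fixed countable dense subset of $\ell$. For the interval covering a fixed point, $\Phi(D)$ and $V$ are uniform. Hence almost surely, in every marker interval, $\Phi(D)\ne1/2$ and $V$ is a continuity point of $Q_e$. Weak continuity of $\tilde L_e$ implies that $Q_{e_s}(v_s)\to Q_e(v)$ when $(e_s,v_s)\to(e,v)$ and $Q_e$ is continuous at $v$. So the values of $a$ converge.

Almost surely, none of the numbers whose integer part is taken on $\ell$ is an integer, and $U_3$ is not a partial sum of the $\chi_i(e)$. Hence $k,i,M,n$ are eventually the same on $\ell_s$ as on $\ell$. Thus the lists of the skeleton converge, and they use the same sliders. Statement 2 of Lemma 2, applied conditionally on $X$ and the uniform marks, gives the claimed convergence. In particular, $Z(\ell)\subset\Xi$.

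Conversely, let $x\in\Xi\cap\ell$, and take $x_s\in Z(\ell_s)$ with $\ell_s\in\mathcal D$ and $x_s\to x$. The skeleton points from which the $x_s$ arise form a bounded set. By statement 2 of Lemma 3, their marker intervals lie in a bounded set as well. So only finitely many points of $X$ are involved.

It follows that the values of $V$ in these intervals are bounded away from zero. By tightness of $(\tilde L_e)$, so are the values of $a$. The number of skeleton points in these intervals is therefore bounded. Passing to a subsequence, we may assume that every $x_s$ was moved by the same slider and has the same number in its list.

Statement 3 of Lemma 2 holds almost surely for all the countably many sliders, and it gives $\ell_s\to\ell$. By the first part of the proof, $x\in Z(\ell)$. □

**Proof of Theorem 1** Apply Lemma 5 to the lines of a second countable dense set. This shows that, up to a null event, (6.6) does not depend on the choice of $\mathcal D$. Consequently $\Xi$ is a measurable function of the underlying marked Poisson processes which almost surely commutes with each translation. Independent homogeneous Poisson processes with independent marks are jointly stationary and mixing, and so $\Xi$ is stationary and mixing. By Lemmas 4 and 5, its sections are locally finite and its CLD is $L_e$ in every direction.

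If $L_e$ does not depend on $e$, then neither do $Q_e$ and $\chi_i(e)$. The construction then also commutes with rotations, and $\Xi$ is isotropic. □

## 7 Chords with finitely many lengths

In this section we prove Theorem 2. We measure sets of lines by choosing $e$ uniformly and then using Lebesgue measure on $e^\perp$. We need three known results.

(A) The spherical mean $\mathcal A_tf(x)=\int f(x+te)\,\mathrm de$ satisfies $\|\mathcal A_1f\|_{d+1}\le C\|f\|_{(d+1)/d}$ (Strichartz, 1970; Littman, 1973). By scaling, $\mathcal A_t$ satisfies such an inequality uniformly in $t\ge\alpha$, for any $\alpha>0$.

(B) Suppose that the indicator of a measurable set has locally uniformly bounded variation along almost all lines parallel to the coordinate axes. Then the set has locally finite perimeter. Consequently there are countably many Lipschitz images $\Gamma_k$ of $[0,1]^{d-1}$ such that, on almost every line, all essential jumps of the indicator lie in $\bigcup_k\Gamma_k$ (Ambrosio et al., 2000, Remark 3.104 and Theorems 3.78 and 3.108).

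(C) A closed set of Hausdorff dimension greater than $d-1$ meets a set of lines of positive measure in uncountably many points. This follows from the Marstrand–Mattila slicing theorem (Mattila, 1995, Theorems 8.13 and 10.10).

The following consequence of (A) is of a kind familiar from the unit distance problem; compare Oberlin and Oberlin (2015).

**Lemma 6.** *Let $K_1,K_2$ be compact, $t\ge\alpha>0$ and $\delta>0$. The set of lines containing points $x_1\in K_1$ and $x_2\in K_2$ with $|x_1-x_2|=t$ has measure at most*
$$C\delta^{-1}\bigl(|K_1^{+\delta}|\,|K_2^{+\delta}|\bigr)^{d/(d+1)},$$
*where $C$ depends only on $d$ and $\alpha$.*

**Proof** Let $f_i$ be the indicator of $K_i^{+\delta}$. On such a line, suitably oriented, $f_1(y)f_2(y+te)=1$ for $y$ in an interval of length $2\delta$. So the measure in question is at most $\delta^{-1}\int f_1\,\mathcal A_tf_2$. Apply Hölder's inequality and (A). □

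**Proof of Theorem 2** Suppose that $\Xi$ is such a set. After an independent uniform rotation we may assume that it is isotropic. A motion invariant property then holds almost surely on a fixed line if and only if it holds almost surely on almost every line.

By stationarity, on a fixed line almost surely every chord has its length in $\mathcal S$. Let $\alpha=\min\mathcal S$, and let $\mathcal S^*$ be the countable set of nonempty finite sums of elements of $\mathcal S$. It has at most $(1+T/\alpha)^{\#\mathcal S}$ elements in $[0,T]$.

We first reduce to the case of zero volume. Since chords have length at least $\alpha$, almost every section $\Xi\cap\ell$ is a locally finite union of closed intervals and isolated points, and (B) applies. The essential jumps are the endpoints of the nondegenerate intervals.

We have $|\Gamma_k^{+\delta}|=O(\delta)$ and $2d/(d+1)>1$. Letting $\delta\to0$ in Lemma 6, we find that almost no line has two jumps whose distance lies in $\mathcal S^*$. But two successive nondegenerate intervals are separated by finitely many chords, and so by a distance in $\mathcal S^*$. Hence almost every line has at most two jumps. A stationary point process on the line with finitely many points is empty, so there are no jumps at all.

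Thus a fixed line is almost surely either contained in $\Xi$ or meets it in a locally finite set. It follows that $P(x\in\Xi,\,y\notin\Xi)=0$ for all $x\ne y$. By Fubini's theorem, almost surely $|\Xi|=0$ or $\Xi=\mathbb R^d$. We condition on the first event, which is motion invariant and has positive probability. Almost every line then meets $\Xi$ in a doubly infinite sequence with gaps in $\mathcal S$. By (C), $\Xi$ has Hausdorff dimension at most $d-1$.

Let $j_0$ be so large that $\sum_{j\ge j_0}j^{-2}<1/\max\mathcal S$. Take a grid of unit cubes with an independent uniform rotation and shift. In each closed cube of the grid, cover $\Xi$ by finitely many closed dyadic subcubes, with sides at most $2^{-j_0}$ and
$$\sum(\text{side})^{d-7/8}\le1 .$$
This is possible by the dimension bound and compactness. We use the first such cover in a fixed enumeration. Let $K_j$ be the union of all the chosen cubes of side $2^{-j}$. The joint distribution of $\Xi$ and the $K_j$ is motion invariant, and for $T\ge1$,
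$$\bigl|(K_j\cap B(0,T+1))^{+2^{-j}}\bigr|\le CT^d\,2^{-7j/8}. \tag{7.1}$$

On a fixed line, the points of $\Xi$ have intensity at least $1/\max\mathcal S$. So for some $j\ge j_0$ the points of $\Xi\cap K_j$ have intensity at least $j^{-2}$. Put $T=2j^2$, and let $N$ be the number of these points on a fixed segment of length $T$. Then $EN\ge2$ and $N\le1+T/\alpha$, so that $P(N\ge2)\ge\alpha/T$.

Hence each line meeting the unit ball contains, with probability at least $\alpha/T$, two points of $K_j\cap B(0,T+1)$ whose distance lies in $\mathcal S^*\cap[\alpha,T]$. Integrate over these lines. By Lemma 6 with $\delta=2^{-j}$, by (7.1), and since $4/3\le2d/(d+1)\le2$,
$$\frac1T\le C\,T^{\#\mathcal S}\,2^j\bigl(T^d2^{-7j/8}\bigr)^{2d/(d+1)}\le C\,T^{\#\mathcal S+2d}\,2^{-j/6},$$
where $C$ depends only on $d$ and $\mathcal S$. Since $T=2j^2$ and $j\ge j_0$, this is false when $j_0$ is large. □

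Stationarity is essential here: *there is a closed set in $\mathbb R^d$ which meets almost every line in a translate of the integers.* To see this, take on each nonhorizontal line the list $(x_0,x_0+e,x_0-e,x_0+2e,\dots)$, where $x_0$ is the point nearest to the origin and $e_d>0$. Apply a single slider, and form the closure of the union over a countable dense set of such lines. Points in a bounded set have bounded numbers in their lists. So statements 2 and 3 of Lemma 2 show that a fixed nonhorizontal line almost surely meets the closure in exactly its own translated list. By Fubini's theorem, almost every realisation has the stated property.

## 8 The linear contact distribution

The linear contact distribution function in the direction $e$ is
$$H_e(x)=P(\Xi\cap[0,xe]\ne\emptyset\mid0\notin\Xi).$$
The origin is uniformly distributed on its chord, so for $L_e$ on $(0,\infty)$,
$$H_e(x)=\int\min(1,x/t)\,L_e(\mathrm dt). \tag{8.1}$$
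This is a bijection between the distributions on $(0,\infty)$ and the concave distribution functions on $[0,\infty)$ which vanish at zero. Its inverse is $L(\mathrm dx)=-xH''(\mathrm dx)$. Theorems 1 and 2 therefore give the following.

**Corollary 2.** *Let $H$ be a concave distribution function on $[0,\infty)$ with $H(0)=0$.*

1. *If $H(x)+cx^2$ is concave on some nondegenerate interval, for some $c>0$, then $H$ is the LCD of a stationary isotropic mixing random closed set in $\mathbb R^d$.*
2. *If $H$ is piecewise linear with finitely many pieces, then $H$ is not the LCD of any stationary isotropic random closed set in $\mathbb R^d$.*

For example, the uniform distribution on $[0,1]$ is the LCD of a stationary set on the line, but of no stationary isotropic set in higher dimensions.

An image of finite resolution shows a set such as $\Xi^{+r}$ rather than $\Xi$. Our last result shows that approximate realisability survives this thickening, and that it needs no uniform component. It also covers chords measured inside a closed set.

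**Corollary 3.** *Let $(L_e)$ be any continuous family, let $H_e$ be given by (8.1), and let $\eta>0$. There are a stationary mixing random closed set $\Xi$ and an $r>0$ such that*

1. *the LCD of $\Xi^{+r}$ differs from $H_e(x)$ by at most $\eta$, for all $e$ and $x$;*
2. *if $\Theta$ is the closure of the complement of $\Xi^{+r}$, then for every $e$ the length of the component of $\Theta\cap\mathbb Re$ containing the origin, given $0\in\Theta$, has a distribution within Lévy distance $\eta$ of $L_e$.*

*If $L_e$ does not depend on $e$, these sets can be taken isotropic.*

**Proof** Mixing each $L_e$ with a small multiple of $\mathrm{Unif}[1,2]$ changes $L_e$ and $H_e$ uniformly little. So we may assume that Theorem 1 applies. Let $\Xi$ be the set it provides.

Let $\tau(e)$ and $\tau_r(e)$ be the distances from the origin to $\Xi$ and to $\Xi^{+r}$ along the half line with direction $e$. The functions $(e,x)\mapsto P(\tau_r(e)\le x)$ are upper semicontinuous, and as $r\downarrow0$ they decrease to the continuous function $H_e(x)$. By Dini's theorem the convergence is uniform for bounded $x$. By monotonicity and tightness it is uniform for all $x$. Taking $x=0$ gives $P(0\in\Xi^{+r})\to0$, and statement 1 follows.

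Since $\tau_r\le\tau$, the same uniform convergence gives
$$\sup_eE\,\bigl|\exp(-\tau_r(e))-\exp(-\tau(e))\bigr|\to0 .$$
By tightness, $\tau(e)-\tau_r(e)\to0$ in probability, uniformly in $e$. The set $\Theta$ lies between the complements of $\Xi^{+r}$ and of $\Xi$. So the length of its chord through the origin lies between $\tau_r(e)+\tau_r(-e)$ and $\tau(e)+\tau(-e)$. The latter has distribution $L_e$, and $P(0\in\Theta)\to1$. This proves statement 2. □

Thus, even for closed sets which are the closure of their interior, isotropy and mixing do not reduce the weak closure of the model of Hansen and van Zwet (2000). Nor is there any relation between the CLDs in different directions which is preserved under uniform weak limits and which excludes a continuous family.

Two questions remain open. Theorems 1 and 2 do not decide exact realisability for distributions which have infinite support but no uniform component. We also have no description of the distributions which are realised exactly by sets with smooth boundary.
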